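# The Best/Average Regret Frontier for Bounded Concave Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar, Kearns, Mansour and Wortman showed that, for linear gains, constant regret to the average expert rules out $O(\sqrt T)$ regret to the best expert. We determine this trade-off for every bounded, continuous, concave gain function. For any known horizon, any number $N$ of experts, and any allowance $B>0$ of regret to a fixed mixture of experts, one formula gives the optimal regret to the best, up to universal constant factors and an additive $O(\log(N+1/B))$. The formula identifies exactly the gain functions to which the impossibility result extends. It also separates two benchmarks that have the same price for linear gains. For fixed $N$ and unconstrained optimal regret $R\to\infty$, constant regret to a single expert can raise the regret to the best to order $R\log R$, which matches the Phased Aggression bound. Constant regret to the average raises it to at most order $R\sqrt{\log R}$. Finally, we characterize when *zero* regret to the average is compatible with no-regret learning, and we find the optimal rate for linear gains with a suitably Lipschitz convex cost.

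## 1 Introduction

Prediction with expert advice has two classical regimes. When gains are linear in the algorithm's decision, the optimal regret to the best of $N$ experts over $T$ rounds is of order $\sqrt{T\log N}$. When gains are curved enough to be *mixable*, the Aggregating Algorithm has regret $O(\log N)$ [5].

Even-Dar et al. [1] asked for a safety net in addition: the algorithm should trail the average expert, or another fixed mixture, by at most a constant. For linear gains they proved this incompatible with $O(\sqrt T)$ regret to the best. Their Phased Aggression algorithm adds the safety net to any algorithm of regret $R$, and has regret $O(R\log R)$. In the mixable regime there is no conflict, since the Aggregating Algorithm never trails the average.

In this paper we ask how far these results extend, and how far they can be improved, for general concave gains. To see what changes, suppose that a position $a\in[-1,1]$ earns $a\omega$ and incurs a convex cost $\psi(a)$, with $\psi$ even and $\psi(0)=0$. If two experts advise $x$ and $-x$, then playing $0$ beats their average by $\psi(x)$ in every round. This surplus can finance a bet on the leader. The adversary can withhold the surplus by making $x$ small, but then the experts separate slowly. Our lower bound moves $x$ through many scales, keeping the surplus at each scale just too small to be useful.

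The answer depends on the gain function through one modulus. Roughly, $v(u)$ is the largest mean squared difference in gain between an optimal decision and a $u$-suboptimal one, over all distributions of outcomes. Suppose regret $B>0$ to the average is allowed. We show that the optimal regret to the best is, up to constant factors and an additive $O(\log(N+1/B))$, the least $R\ge1$ with

$$R^2\ \ge\ T\left(v(R/T)\ln N+\int_{B/T}^{R/T}v(u)\,\frac{du}{u}\right).$$

Theorem 1 gives the formula for an arbitrary fixed mixture. Figure 1 evaluates it on examples.

| Cost, for $0<a\le1$ | No constraint | Regret 1 to one expert | Regret 1 to the average | Regret 0 to the average |
|---|---|---|---|---|
| $\psi=0$ | $\sqrt T$ | $\sqrt{TL}$ | $\sqrt{TL}$ | $T$ |
| $\psi'=\frac12e^{-a^{-\alpha}}$, $\alpha>2$ | $\sqrt T\,L^{-1/\alpha}$ | $\sqrt T\,L^{1/2-1/\alpha}$ | $\sqrt T\,L^{1/2-1/\alpha}$ | $T^{1-1/\alpha}$ |
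| $\psi'=\frac12e^{-a^{-2}}$ | $\sqrt{T/L}$ | $\sqrt T$ | $\sqrt T$ | $\sqrt{TL}$ |
| $\psi=a^q/(2q)$, $q>2$ | $T^\gamma$ | $T^\gamma L^{1-\gamma}$ | $T^\gamma$ | $T^\gamma$ |
| $\psi''=1/(2\ln(e/a))$ | $L$ | $L\log L$ | $L$ | $L$ |

**Fig. 1.** Optimal regret to the best expert, up to constant factors, for fixed $N$. Here $L=\log T$ and $\gamma=(q-2)/(2q-2)$.

On the negative side, fix $N$. Constant regret to the average excludes $O(\sqrt T)$ regret to the best exactly when $v(u)$ is not $O(1/\log(1/u))$. The last row of Figure 1 shows that the $R\log R$ bound of Phased Aggression cannot be improved if it is to hold for all concave gains and all mixtures.

On the positive side, the average is an easier benchmark than a single expert. For the average the overhead is at most a factor of order $\sqrt{\log R}$, and we characterize when it is a constant factor. For the costs $|a|^q$, even zero regret to the average costs only a constant factor.

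**Related Work:** For linear gains, Kapralov and Panigrahy [2] closed the gap left in [1], obtaining regret $O(\sqrt{T\log(NT)})$ to the best with negligible regret to the average. Koolen [3] found the exact frontier for two experts. Sani et al. [4] add constant regret to a benchmark at an additive price of $O(\sqrt{T\log T})$. None of these bounds improves with curvature, and we know of no earlier lower bound for the trade-off between the linear and mixable regimes.

Without a safety net, the role of curvature is well studied [5, 6, 8]. The modulus $v$ is a worst-case form of the Bernstein condition, which van Erven et al. [7] relate to approximate mixability and intermediate rates. We therefore regard the unconstrained case of our upper bound as essentially known. Rates given by fixed points are familiar from statistical learning [9].

Our proofs borrow several devices: potential functions [10], experts that follow all patterns over blocks of rounds [11], and restarting once a lead has been built, as BestWorst does in [1]. The observation that a nonnegative reserve cannot grow quickly in a fair game underlies the linear trade-off [2, 3]. What is new is the integral over scales, together with the adversary and the potential that match it.

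## 2 Preliminaries

A *game* consists of a compact convex set $\mathcal A$ of decisions in a Hausdorff topological vector space, a set $\Omega$ of outcomes, and a gain function $g:\mathcal A\times\Omega\to[0,1]$ that is concave and continuous in the decision.

In round $t$, each of $N\ge2$ experts announces advice $a_{i,t}\in\mathcal A$. The algorithm then chooses a decision, and an outcome is revealed. Algorithms are deterministic and know the game and $T$. Let $G_{i,t}$ and $G_{alg,t}$ be the cumulative gains. For a distribution $D$ over the experts, write

$$r_{i,t}=G_{i,t}-G_{alg,t},\qquad r_{D,t}=\sum_iD(i)\,r_{i,t}.$$

The regret to the best is $\max_ir_{i,T}$. The regret to the average is $r_{D,T}$ for uniform $D$. The setting of [1] is the game with linear gains on the simplex and $\Omega=[0,1]^N$.

For $B\in[0,\infty]$, let $R^*(B)$ be the infimum of the worst-case regret to the best over algorithms that guarantee $r_{D,T}\le B$ on every sequence. Playing $\sum_iD(i)a_{i,t}$ shows that $R^*(B)\le T$.

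Any sequence can be padded with rounds in which all experts advise the best decision for a fixed outcome, and that outcome occurs. No regret decreases in such a round. Hence $R^*(B)\ge0$, and guarantees at time $T$ also hold at all earlier times.

An *instance* is a triple $(P,a,b)$. Here $P$ is a finitely supported nonnegative measure on $\Omega$ of mass at most 1, $b$ maximizes $Pg(b,\cdot)$, and $a$ is any decision. (We write $Pf$ for the integral of $f$.) Put $X=g(a,\cdot)-g(b,\cdot)$. The instance has *cost* $-PX\ge0$, *second moment* $PX^2$, and *range* $\max_{\operatorname{supp}P}|X|$. Define

$$v(u)=\sup\{PX^2:\ (P,a,b)\text{ has cost at most }u\}.$$

The function $v$ is nondecreasing and at most 1, and in the setting of [1] it equals 1. Replacing $P$ by $P/\kappa$ shows that

$$v(\kappa u)\le\kappa\,v(u)\qquad(\kappa\ge1).\tag{1}$$

Let $\theta=N\min_iD(i)$, so that $\theta=1$ for the average and $\theta=0$ for a single expert. For $\epsilon>0$ write $\hat u=\min\{\epsilon,u/\theta\}$, where $u/0=\infty$. For $B>0$ define

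$$V(\epsilon)=v(\epsilon)\ln N+\int_{B/T}^{\epsilon}v(\hat u)\,\frac{du}u .$$

Integrals are zero when the lower limit exceeds the upper. Call $R\ge1$ *feasible* if $TV(R/T)\le R^2$, and let $\rho(B)$ be the infimum of the feasible values. The letter $C$ denotes universal constants, and $\ln_+x=\max\{\ln x,0\}$.

**Lemma 1.** *Let $R,c\ge1$. If $TV(R/T)\le cR^2$ then $\rho(B)\le c'R$. If $TV(R/T)\ge R^2/c$ then $\rho(B)\ge R/c'$. Here $c'$ depends only on $c$.*

*Proof.* Let $\kappa\ge1$. Splitting the integral in $V(\kappa\epsilon)$ at $\epsilon$ and using (1) gives

$$V(\kappa\epsilon)\le\kappa V(\epsilon)+\kappa v(\epsilon)\ln\kappa\le\kappa(1+2\ln\kappa)V(\epsilon).$$

In the first case, $\kappa R$ is therefore feasible once $c(1+2\ln\kappa)\le\kappa$. In the second, feasibility of $R/\kappa$ implies $\kappa\le c(1+2\ln\kappa)$, which bounds $\kappa$. □

We use the minimax theorem in the following form. It follows from Sion's theorem [12] for finite $\Omega$, and then from compactness of $\mathcal A$ in general.

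**Lemma 2.** *Let $f_\omega$, $\omega\in\Omega$, be continuous convex functions on $\mathcal A$. Suppose that for every finitely supported probability $P$, some decision $a$ has $\sum_\omega P(\omega)f_\omega(a)\le0$. Then some decision $a$ has $f_\omega(a)\le0$ for all $\omega$.*

## 3 The Frontier for Concave Gains

We begin with the general characterization. Throughout, $\Lambda=1+\ln N+\ln_+(1/B)$.

**Theorem 1.** *For every game, all $T,N,D$, and all $B\in(0,\infty]$,*

$$\rho(B)/C-\Lambda\ \le\ R^*(B)\ \le\ C\,(\rho(B)+\Lambda).$$

### 3.1 The Lower Bound

**Theorem 2.** *For every game, all $T,N,D$, all $B\in(0,\infty]$ and all $R\ge1$,*

$$\sqrt{TV(R/T)}\le C\,(R^*(B)+R+\Lambda).$$

Taking $R=R^*(B)+\Lambda$ and applying Lemma 1 gives the left inequality of Theorem 1.

The adversary plays blocks of independent *trials*. In a trial of $(P,a,b)$, every expert advises $a$ or $b$, and outcome $\omega$ occurs with probability $P(\omega)$. With the remaining probability no round is played, and we set $X=0$. In a trial, the algorithm's conditional expected gain is at most that of $b$. The first lemma shows that $a$ nevertheless has a constant chance of winning a block by a good margin.

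**Lemma 3.** *Consider an instance with cost $u$, second moment $m>0$ and range $s$. Let $S$ be the sum of $X$ over $n\ge1$ trials, and let $M=nm$. If $s\le\sqrt M$ and $nu\le\sqrt M/10$, then*

$$E\max\{S,0\}\ge\sqrt M/6\qquad\text{and}\qquad\Pr\big[S\ge\sqrt M/20\big]\ge1/100.$$

*Proof.* We have $M\le ES^2\le1.01M$. Expanding the fourth power gives

$$ES^4\le s^2M+4sM(nu)+3M^2+6M(nu)^2+(nu)^4\le5M^2.$$

By Hölder's inequality, $E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}\ge0.44\sqrt M$. Hence $E\max\{S,0\}=(E|S|-nu)/2\ge\sqrt M/6$.

Let $p$ be the probability in the statement. Cauchy–Schwarz gives $\sqrt M/6\le\sqrt M/20+\sqrt{1.01Mp}$, so $p\ge1/100$. □

The next lemma combines blocks in two ways. The second is the main one. It uses instances of geometrically increasing cost, so that each block can only multiply the algorithm's reserve by a constant. Let $u_k=200^{-k}\epsilon$.

**Lemma 4.** *Let $B\ge0$ and $\epsilon>0$. Take instances indexed by $k=0,\dots,K-1$, with second moments $m_k$ and ranges $s_k$. Suppose that either*

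*(i) $2^K\le N$ and every cost is at most $\epsilon$, or*

*(ii) $B\le Tu_{K-1}$ and instance $k$ has cost at most $\hat u_k$.*

*Then*

$$\sqrt{T\textstyle\sum_km_k}\ \le\ C\,(R^*(B)+T\epsilon)+2\textstyle\sum_ks_k.$$

*Proof.* Let $W=\sum_km_k$. We may assume $\sqrt{TW}\ge10T\epsilon$. Then $\tau=\sqrt{T/W}$ satisfies $\tau\epsilon\le1/10$. Give block $k$ a length of $n_k=\lfloor\tau^2m_k\rfloor$ trials, so that $\sum_kn_k\le T$.

Discard the blocks with $\tau m_k\le2s_k$. Since $m_k\le s_k^2$, each remaining block has $\tau^2m_k\ge4$. Thus $M_k=n_km_k$ satisfies $\sqrt{M_k}\ge\tau m_k/2\ge s_k$. Also $n_k\epsilon\le\tau\epsilon\sqrt{M_k}\le\sqrt{M_k}/10$. So Lemma 3 applies to the remaining blocks, and summing over them gives

$$\sum\sqrt{M_k}\ \ge\ \tfrac12\sqrt{TW}-\sum_ks_k.\tag{2}$$

Fix an algorithm that guarantees $r_{D,T}\le B$, and let $S_k$ be the sum of $X$ in block $k$.

In case (i), let the experts realize all ways of choosing between $a$ and $b$ block by block. The best expert beats the one that always advises $b$ by $\sum\max\{S_k,0\}$. The algorithm does not beat the latter in expectation. Its expected regret is thus at least $\sum\sqrt{M_k}/6$, and (2) gives the claim.

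In case (ii), let $j$ minimize $D(j)$, so that $D(j)\le\min\{\theta,1/2\}$. Expert $j$ advises $a$ and all others advise $b$. Play the blocks in the order $k=K-1,\dots,0$. The *reserve* $Z_t=B-r_{D,t}$ is nonnegative on every sequence and at all times. Its expected increase in a trial of block $k$ is at most $D(j)\hat u_k\le u_k$.

We choose outcomes so that $Z\le Tu_k$ at the start of block $k$. This holds initially by assumption. If it holds at the start of block $k$, the expected reserve at the end of the block is at most $2Tu_k$. The reserve is nonnegative, and the event $S_k\ge\sqrt{M_k}/20$ has probability at least $1/100$. So some realization in this event ends with $Z\le200Tu_k=Tu_{k-1}$. Fix that realization and continue. A discarded block leaves $Z$ unchanged.

At the end $Z\le200T\epsilon$, so $r_D\ge-200T\epsilon$. Therefore

$$r_j=r_D+(1-D(j))\sum S_k\ \ge\ \tfrac1{40}\sum\sqrt{M_k}-200T\epsilon,$$

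and (2) again gives the claim. □

*Proof (Theorem 2).* Let $\epsilon=R/T$. All ranges are at most 1. Apply case (i) to $\lfloor\log_2N\rfloor$ copies of an instance with cost at most $\epsilon$ and second moment at least $v(\epsilon)/2$. This bounds the first term of $V$.

For the second term, let $K$ be the number of $k\ge0$ with $u_k>B/T$. If $K=0$ the integral vanishes. Otherwise $K\le1+\ln_+(R/B)\le R+\Lambda$, and

$$\int_{B/T}^\epsilon v(\hat u)\,\frac{du}u\ \le\ \ln200\cdot\sum_{k<K}v(\hat u_k).\tag{3}$$

Apply case (ii) to instances with $m_k\ge v(\hat u_k)/2$. □

### 3.2 An Algorithm Achieving the Frontier

Our algorithm varies an expert's learning rate with that expert's weight. Light experts may be given a higher rate. The reason is that an expert whose gains vary widely around those of the optimal decision must be suboptimal. It then lowers the benchmark, which pays for the extra risk.

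For later use we allow a *range bound*. This is a nondecreasing function $s:(0,\infty)\to[0,12]$, with $s(\kappa u)\le\kappa s(u)$ for $\kappa\ge1$, such that every instance of mass 1 and cost at most $u$ has range at most $s(u)$. The constant 1 is always a range bound.

Fix $B>0$ and a feasible $R$, and set

$$\epsilon=\frac RT,\qquad\lambda_*=2\Big(\frac{v(\epsilon)}\epsilon+1+s(\epsilon)\Big),\qquad w_0=\min\Big\{1,\frac B{\lambda_*}\Big\},\qquad R_0=R+\lambda_*\ln N.$$

For a weight $y>0$, define a scale $h(y)$ and an inverse learning rate $\lambda(y)$ by

$$h(y)=\epsilon\min\Big\{1,\frac{\max\{y,w_0\}}\theta\Big\},\qquad\lambda(y)=2\Big(\frac{v(h(y))+h(y)}\epsilon+s(h(y))\Big).$$

The function $\lambda$ is positive and nondecreasing. By (1), $\lambda(y)/y$ is nonincreasing, so $\lambda$ is also continuous. It is constant for $y\le w_0$ and equals $\lambda_*$ for $y\ge1$. Define the weight $w(z)$ and the potential $F(z)$, for $z\in\mathbb R$, by

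$$z=\int_{w_0}^{w(z)}\lambda(y)\,\frac{dy}y\quad\text{(a signed integral)},\qquad F(z)=\int_{-\infty}^zw(x)\,dx.$$

Then $F$ is positive, increasing and convex, and $F''=w/\lambda(w)$ is nondecreasing. Also $F(0)=w_0\lambda(w_0)\le\min\{B,\lambda_*\}$. The algorithm appears in Figure 2.

> **GradedRate**
>
> *Phase 1.* Until $r_{D,t}\le-R_0$, choose in each round a decision for which no outcome increases
> $$\Psi_t=r_{D,t}+\frac1N\sum_iF(r_{i,t}-\epsilon t).$$
> *Phase 2.* Reset the clock and the regrets. Choose in each remaining round a decision for which no outcome increases
> $$\sum_i\exp\big((r_{i,t}-\epsilon t)/\lambda_*\big).$$

**Fig. 2.** The *GradedRate* algorithm.

**Theorem 3.** *The decisions required by GradedRate exist. It guarantees $r_{D,T}\le B$, and its regret to the best is at most $C(R+\ln N+I)$, where*

$$I=\int_{B/T}^\epsilon\Big(\frac{\hat u}\epsilon+s(\hat u)\Big)\frac{du}u.$$

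With $s\equiv1$ we have $I\le2\ln_+(R/B)\le2(R+\Lambda)$, which gives the right inequality of Theorem 1. The proof rests on an inequality for a single expert.

**Lemma 5.** *For every instance of mass 1 and cost $u$, and every $z$,*

$$E\,F(z+X)\le F(z+\epsilon)+\theta u.$$

*Proof.* Let $w=w(z)$ and $y=\max\{w,\ \theta\min\{1,u/\epsilon\}\}$. Then $h(y)\ge\min\{u,\epsilon\}$.

We first note that $|X|\le\lambda(y)/2$. If $u\le\epsilon$, this follows from $|X|\le s(h(y))$. If $u>\epsilon$, it follows from $\lambda(y)=\lambda_*\ge2$.

Let $z'\ge z$ satisfy $w(z')=y$. To the right of $z'$, the derivative of $\ln w$ is at most $1/\lambda(y)$. So $w(z'+\lambda(y)/2)\le2y$. Since $F''$ is nondecreasing, $F''\le2y/\lambda(y)$ everywhere to the left of $z+\lambda(y)/2$. Taylor's theorem gives

$$E\,F(z+X)\le F(z)-wu+\frac{y\,v(u)}{\lambda(y)}.$$

By (1), $v(u)\le v(h(y))\max\{1,u/\epsilon\}\le\lambda(y)\max\{\epsilon,u\}$. The last term above is therefore at most

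$$y\max\{\epsilon,u\}=\max\big\{w\max\{\epsilon,u\},\ \theta u\big\}\le w\epsilon+wu+\theta u.$$

Finally, $F(z)+w\epsilon\le F(z+\epsilon)$ by convexity. □

*Proof (Theorem 3).* For each outcome, $\Psi_t-\Psi_{t-1}$ is a continuous convex function of the decision. Given a probability $P$, play a decision $b$ that is optimal for $P$, and let $c_i\ge0$ be the cost of $(P,a_{i,t},b)$. Lemma 5, with $z=r_{i,t-1}-\epsilon t$, gives

$$E\,\Psi_t-\Psi_{t-1}\le\sum_i\Big(\frac\theta N-D(i)\Big)c_i\le0.$$

By Lemma 2, the decisions of Phase 1 exist. When $\theta$ is replaced by 0, $F$ becomes a multiple of $e^{z/\lambda_*}$, so the same argument covers Phase 2.

During Phase 1 we have $r_{D,t}\le\Psi_t\le F(0)\le B$. The potential of Phase 2 never exceeds $N$, so that phase adds at most $R_0$ to each regret. It starts with a lead of at least $R_0$ over $D$. Hence $r_{D,T}\le B$ in all cases.

We now bound the regret to the best. Up to and including the last round of Phase 1, $r_{D,t}\ge-R_0-1$. Therefore

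$$F(r_{i,t}-\epsilon t)\le N(\lambda_*+R_0+1).$$

Let $z_1=\int_{w_0}^1\lambda(y)\,dy/y$. For $z\ge z_1$ we have $F(z)\ge\lambda_*(e^{(z-z_1)/\lambda_*}-1)$. Using $\ln(1+Nx)\le\ln N+x$, we obtain

$$r_{i,t}\le R+z_1+\lambda_*\ln N+\lambda_*+R_0+1.$$

The regret over both phases is thus at most $z_1+CR_0$.

Feasibility gives $V(\epsilon)/\epsilon\le R$. Hence $R_0\le C(R+\ln N)$ and $\lambda_*\le29R$. The weights $y<B/R$ therefore contribute at most $\lambda_*\ln29$ to $z_1$. On the other weights, substitute $u=\epsilon y$, so that $h(y)=\hat u$. They contribute at most $2V(\epsilon)/\epsilon+2I\le2R+2I$. □

## 4 The Price of Constant Regret

We now return to the questions of [1]. Phased Aggression only mixes decisions, so it can be run for concave gains as well. The first corollary gives the counterpart of its $R\log R$ bound. Let $R_\infty=R^*(\infty)+1+\ln N$.

**Corollary 1.** *For every game and every $D$,*

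$$R^*(1)\le CR_\infty\Big(1+\frac{\ln R_\infty}{\ln N}\Big).$$

*When $D$ is uniform,*

$$R^*(1)\le CR_\infty\sqrt{1+\frac{\ln R_\infty}{\ln N}}.$$

*For fixed $N$ and $T\to\infty$, each bound is attained up to a constant factor by some game, with $D$ a single expert in the first case.*

*Proof.* By Theorem 1, some $R\le CR_\infty$ is feasible for $B=\infty$. That is, $Tv(\epsilon)\ln N\le R^2$ for $\epsilon=R/T$. Now take $B=1$ and $\kappa\ge1$. For any $D$, (1) gives

$$V(\kappa\epsilon)\le\kappa v(\epsilon)\big(\ln N+\ln(\kappa R)\big).$$

So $\kappa R$ is feasible for $\kappa=C(1+\ln R/\ln N)$.

For uniform $D$, split the integral at $\epsilon$ and use $v(u)\le uv(\epsilon)/\epsilon$ above $\epsilon$. This gives

$$V(\kappa\epsilon)\le v(\epsilon)(\kappa\ln N+\ln R+\kappa).$$

So $\kappa R$ is feasible for $\kappa=3+\sqrt{\ln R/\ln N}$. Both bounds now follow from Theorem 1. They are attained by the last and first rows of Figure 1, which are verified in Section 5.3. □

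Next, fix the game, $N$, $D$ and $B\in(0,\infty)$, and let $T\to\infty$. Call the safety net *free* if $R^*(B)=O(1+R^*(\infty))$.

**Corollary 2.**

*(a) $R^*(B)=O(\sqrt T)$ if and only if $v(u)=O(1/\ln(1/u))$ as $u\to0$.*

*(b) For the average, the safety net is free if and only if there is a $\kappa>1$ with $v(u/\kappa)\le v(u)/2$ for all small $u$.*

*(c) For a single expert, the safety net is free if and only if $v(u)=O(u)$.*

*Proof.* (a) By Theorems 1 and 2 and Lemma 1, $R^*(B)=O(\sqrt T)$ exactly when $V(T^{-1/2})=O(1)$. The claim follows because, for large $T$,

$$v(B/T)\ln(\sqrt T/B)\ \le\ V(T^{-1/2})\ \le\ v(T^{-1/2})\ln(N\sqrt T/B).$$

We next prove sufficiency in (b) and (c). Under the condition in (b), summing a geometric series gives $V(\epsilon)=O(v(\epsilon))$ for bounded $\epsilon$. So $\rho(B)=O(\rho(\infty))$ by Lemma 1. Under the condition in (c), $TV(R/T)=O(R\ln(2R))$, so $\rho(B)=O(1)$.

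For necessity, note that by (1), $v(u)/u$ increases as $u\downarrow0$. If its limit is finite, both conditions hold. So suppose that the limit is infinite and the safety net is free.

For small $\epsilon$, take $T=\lceil v(\epsilon)/\epsilon^2\rceil$ and $R=T\epsilon$. Then $R\to\infty$ as $\epsilon\to0$. Since $Tv(\epsilon)\le R^2$, we have $R^*(\infty)=O(R)$, and hence $R^*(B)=O(R)$. Theorem 2 now gives $V(\epsilon)\le c\,v(\epsilon)$ for a constant $c$ independent of $\epsilon$.

For a single expert this is impossible, because $V(\epsilon)\ge v(\epsilon)\ln(R/B)$. For the average, $V(\epsilon)\ge v(\epsilon/\kappa)\ln\kappa$ once $R\ge\kappa B$. So the condition in (b) holds with $\kappa=e^{2c}$. □

## 5 Zero Regret to the Average

In this section $D$ is uniform. The additive term in Theorem 1 diverges as $B\to0$, so zero regret needs further arguments. We give a qualitative answer for all games, and a quantitative one for linear gains with a convex cost.

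### 5.1 When Learning Is Possible

Say that a game *rewards compromise* if for every $x>0$ there is an $\eta>0$ with the following property. For any decisions $a,a'$, some decision $b$ satisfies, for all $\omega$,

$$g(b,\omega)\ge\tfrac12\big(g(a,\omega)+g(a',\omega)\big)+\eta\cdot\mathbf 1\big[\,|g(a,\omega)-g(a',\omega)|\ge x\,\big].$$

**Theorem 4.** *Fix a game and $N$. If the game rewards compromise, then $R^*(0)=o(T)$. Otherwise $R^*(0)=\Omega(T)$.*

*Proof.* Suppose the game rewards compromise, and fix $x$. Play the mean of the decisions $b$ over all $N^2$ ordered pairs of experts, until a round occurs in which two gains differ by at least $x$. The algorithm never loses to the average in these rounds, and its regret to the best is at most $xT+1$. After such a round it leads the average by at least $\eta/N^2$. It then runs *GradedRate* with $B=\eta/N^2$, which adds regret $O(\sqrt{T\log T})$. Thus $\limsup R^*(0)/T\le x$ for every $x>0$.

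Now suppose the property fails at some $x$. By Lemma 2, for every $\eta>0$ there are $a,a'$ and a probability $P$ such that, with $Y=g(a,\cdot)-g(a',\cdot)$,

$$0\le\max_bPg(b,\cdot)-\tfrac12\big(Pg(a,\cdot)+Pg(a',\cdot)\big)<\eta\,P(|Y|\ge x).$$

After swapping $a$ and $a'$ if necessary, the right side is at most $2\eta p$, where $p=P(Y\ge x)>0$. Both decisions are then within $4\eta p$ of optimal for $P$.

Let expert 1 advise $a$ and the others advise $a'$. If the algorithm's lead over the average is at most $\eta p$ before this round, its expected lead afterwards is at most $5\eta p$. The lead is never negative, so some outcome with $Y\ge x$ leaves a lead of at most $5\eta$.

Choose such rounds backwards in time, with $\eta_T=1/5$ and $\eta_{t-1}=\eta_tp_t/5$, and play them forwards. The lead starts at 0 and ends at most 1. Expert 1 beats the average by at least $xT/2$, so the regret is at least $xT/2-1$. □

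### 5.2 Linear Gains with a Convex Cost

Let $\mathcal A$ be a compact convex subset of the unit ball of a norm on $\mathbb R^n$, and let $\Omega$ be the dual unit ball. Let $\psi:\mathbb R^n\to\mathbb R$ be convex and $\frac12$-Lipschitz, with $\psi(0)=0$. The associated *cost game* has gains

$$g(a,\omega)=\tfrac12+\tfrac13\big(\langle a,\omega\rangle-\psi(a)\big).$$

For these games the term $\ln(1/B)$ disappears, and an allowance of zero behaves like an allowance of $e^{-T}$.

**Theorem 5.** *For every cost game, all $T,N$, and all $B\ge0$, let $B'=\max\{B,e^{-T}\}$. Then*

$$\rho(B')/C-1-\ln N\ \le\ R^*(B)\ \le\ C\,(\rho(B')+\ln N).$$

We first relate $v$ to the convexity of $\psi$. For $a,a'\in\mathcal A$ put

$$J(a,a')=\frac{\psi(a)+\psi(a')}2-\psi\Big(\frac{a+a'}2\Big),\qquad\sigma(u)=\max\{\|a-a'\|:J(a,a')\le u\}.$$

**Lemma 6.** *In a cost game, $\sigma(u)^2/144\le v(u)\le2\sigma(u)^2$, and $12\sqrt v$ is a range bound. For every $u>0$, some instance has cost at most $u$, second moment $m\ge v(u)/288$, and range at most $3\sqrt m$.*

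*Proof.* Every instance has $|X|\le\|a-b\|/2$.

Let $a,a'$ attain $\sigma(u)$, and let $b$ be their midpoint. Take a subgradient $\xi$ of $\psi$ at $b$, and a dual unit vector $\zeta$ with $\langle a-b,\zeta\rangle=\|a-b\|$. Let $P$ be uniform on $\xi\pm\zeta/2$, both of which lie in $\Omega$. Then $b$ is optimal for $P$, and the costs of $a$ and $a'$ sum to $2J(a,a')/3\le u$. The instance $(P,a,b)$ has variance $\sigma(u)^2/144$ and range at most $\sigma(u)/4$. This gives the lower bound on $v$. It also gives the last claim, once the upper bound is proved.

If $x_0,\dots,x_4$ are equally spaced on a segment, then

$$J(x_0,x_4)=J(x_0,x_2)+2J(x_1,x_3)+J(x_2,x_4).$$

So $\sigma(4u)\le2\sigma(u)$, and hence $\sigma(\kappa u)^2\le4\kappa\,\sigma(u)^2$ for $\kappa\ge1$.

Consider any instance of mass $\mu>0$ and cost at most $u$. Comparing $b$ with the midpoint of $a$ and $b$ gives $u\ge2\mu J(a,b)/3$. Therefore

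$$PX^2\le\tfrac\mu4\,\sigma\big(3u/(2\mu)\big)^2\le2\sigma(u)^2.$$

When $\mu=1$, we also have $|X|\le\sigma(4u)/2\le\sigma(u)\le12\sqrt{v(u)}$. □

*Proof (Theorem 5).* Throughout, $V$ is defined using $B'$.

*Lower bound.* Let $R=R^*(B)+1+\ln N$ and $\epsilon=R/T$. By Lemma 1 it suffices to show $TV(\epsilon)\le CR^2$. If $R>T$, this follows from $V(\epsilon)\le\ln N+\ln R+T\le3R$. So assume $R\le T$. Case (i) of Lemma 4 bounds the first term of $V$, as before.

Let $K_0$ be the number of $k\ge0$ with $u_k>B'/T$. We may assume $K_0\ge1$, and we have $K_0\le1+\ln T+T\le2T$. Put $K=\min\{K_0,\lceil T/144\rceil\}$, so that $K\ge K_0/288$. Apply case (ii) to the instances of Lemma 6 at the scales $u_0,\dots,u_{K-1}$. With $W=\sum_{k<K}m_k$, Cauchy–Schwarz gives

$$2\sum_{k<K}s_k\le2+6\sqrt{(K-1)W}\le2+\tfrac12\sqrt{TW}.$$

Hence $TW\le CR^2$. Since $v(u_k)$ is nonincreasing in $k$,

$$\sum_{k<K_0}v(u_k)\le288\sum_{k<K}v(u_k)\le288^2\,W.$$

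Inequality (3) now bounds the integral.

*Upper bound.* Let $R$ be feasible for $B'$. Since $R^*(B)\le T$, we may assume $R\le T$ and $T\ge13\ln N$. Use the range bound $12\sqrt v$ in Theorem 3. As $\ln_+(R/B')\le2T$, Cauchy–Schwarz gives

$$I\le1+12\sqrt{2TV(\epsilon)}\le CR.$$

This settles the case $B\ge e^{-T}$.

If $B<e^{-T}$, first play the mean advice until the lead over the average reaches $e^{-T}$. Then start *GradedRate* with allowance $B'=e^{-T}$. The regret to the average is never positive, and it remains to bound the regret to the best in the opening phase.

Each opening round increases the lead by at least $\frac2{3N}\max_{i,j}J(a_{i,t},a_{j,t})$. To see this, replace two pieces of advice by their midpoint and apply Jensen's inequality. So in every opening round except possibly the last, all pairs have $J\le\frac32Ne^{-T}\le e^{-T/2}$. The opening phase therefore has regret at most

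$$1+\tfrac T2\,\sigma(e^{-T/2})\le1+6T\sqrt{v(e^{-T/2})}.$$

The interval $[e^{-T/2},1/T]$ contributes at least $\frac T4v(e^{-T/2})$ to $V(\epsilon)$. So this regret is at most $1+12\sqrt{TV(\epsilon)}\le1+12R$. □

We do not have a corresponding formula at $B=0$ for arbitrary games. There, Theorem 4 decides only whether the rate is sublinear.

### 5.3 The Examples of Figure 1

Take $\mathcal A=[-1,1]$. Let $\psi$ be even, with $\psi(0)=\psi'(0)=0$, and extend it linearly outside $\mathcal A$. Let $\delta(x)$ be the least value of $J$ over pairs at distance at least $x$, so that $\sigma(u)\ge x$ exactly when $\delta(x)\le u$. Then

$$\frac{x^2}{64}\min_{[x/8,\,1]}\psi''\ \le\ \delta(x)\ \le\ \psi(x/2).$$

The upper bound comes from the pair $\pm x/2$. For the lower bound, it suffices by convexity and symmetry to take a pair at distance $x$ with midpoint $z\ge0$. For this pair,

$$J=\tfrac12\int\psi''(y)\max\{x/2-|y-z|,0\}\,dy,$$

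and we keep only $y\in[z+x/8,\,z+x/4]$.

By Lemma 6, the costs in Figure 1 have the following moduli as $u\to0$.

- For $\psi=0$: $v(u)=\Theta(1)$.
- For $\psi'=\frac12e^{-a^{-\alpha}}$: $\ln(1/\delta(x))=\Theta(x^{-\alpha})$, so $v(u)=\Theta\big((\ln(1/u))^{-2/\alpha}\big)$.
- For $\psi=|a|^q/(2q)$: $\delta(x)=\Theta(x^q)$, so $v(u)=\Theta(u^{2/q})$.
- For $\psi''=1/(2\ln(e/|a|))$: $\delta(x)=\Theta(x^2/\ln(1/x))$, so $v(u)=\Theta(u\ln(1/u))$.

For fixed $N$, the value of $V(R/T)$ in the four columns of Figure 1 has the order of, respectively,

$$v\big(\tfrac RT\big),\qquad v\big(\tfrac RT\big)\ln(2R),\qquad v\big(\tfrac RT\big)+\int_{1/T}^{R/T}v(u)\frac{du}u,\qquad v\big(\tfrac RT\big)+\int_{e^{-T}/T}^{R/T}v(u)\frac{du}u.$$

Substitution shows that each entry $R$ of the table satisfies $TV(R/T)=\Theta(R^2)$. For example, when $\alpha=2$ the last integral has the order of $\int_{\ln T}^Tdy/y$, which is $\Theta(\ln T)$. Every entry tends to infinity, so the additive terms are negligible. Lemma 1 and Theorems 1 and 5 then give the table.
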